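# An extremal types theorem for regression quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract:** Limit laws for regression quantiles of extreme order are known under sufficient conditions that exclude heteroscedastic Weibull-type tails. We prove converses, for independent and identically distributed data and scalar normalization. In the linear quantile model with integrable covariates, a nondegenerate limit for a single extreme regression quantile forces the coefficient curve to be of extended regular variation, with one index $\xi$ and one direction $c$. If the covariate density is bounded away from zero and infinity on a polytope, this condition is also sufficient, and the pairs $(\xi,c)$ label all limit types. We then drop the linear model. For bounded covariates and a response unbounded above, we characterize the distributions for which all approximate regression quantiles share a limit with a density. The exceedances must be asymptotically generalized Pareto, with a scale that is linear in the covariates.

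*Key words and phrases:* Convergence of types, Domain of attraction, Extreme conditional quantiles, Linear quantile regression, Misspecification, Weibull-type distributions.

## 1. Introduction

Univariate extreme value theory rests on a theorem with two directions. Extended regular variation of the quantile function gives a limit law for an extreme order statistic, and no other tail gives one; see Fisher and Tippett (1928), Gnedenko (1943), Smirnov (1949), and de Haan and Ferreira (2006). The second direction explains why extreme value models are used when the underlying distribution is unknown.

For the regression quantiles of Koenker and Bassett (1978), the literature has developed the first direction. Smith (1994), Feigin and Resnick (1994), Portnoy and Jurečková (1999), and Knight (2001) treated the most extreme regression quantile in location models. Chernozhukov (2005) treated all extreme orders under his condition R1, which makes the conditional survival functions asymptotically proportional. His limits underlie the inference methods of Chernozhukov and Fernández-Val (2011). He, Wang and Tong (2020) pointed out that R1 excludes location-scale models with Weibull-type errors. They replaced it by proportionality of the cumulative hazards, and studied intermediate orders and extrapolation. Recent work in high dimensions also starts from an assumed tail structure; see Chen and Zhou (2026). We know of no converse result.

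The gap found by He, Wang and Tong (2020) raises two questions. Which other limit laws have been missed, and what condition should take the place of R1? We give three answers, for scalar normalization.

First, in the linear quantile model, convergence at one extreme level forces a vector form of extended regular variation. This requires no continuity of the response, no uniqueness of the estimator, and only a finite mean for the covariates.

Second, for designs with a density bounded away from zero and infinity on a polytope, the same condition is sufficient, and we list all limit types. Apart from tail scales that vanish somewhere on the design, the only types missed by R1 form a heteroscedastic Gumbel family. The heteroscedastic models of He, Wang and Tong (2020) are attracted to this family.

Third, suppose only that the covariates are bounded and the response is unbounded above. If all approximate regression quantiles share a limit with a density, then the exceedances are asymptotically generalized Pareto with a linear scale. Linearity of the tail scale is therefore a consequence of convergence.

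The classical proof inverts the formula $F^n$ for the law of the maximum. A regression quantile solves a random linear program, and its law has no such inversion. We instead multiply the sample size by a large factor $\lambda$. The estimator then falls near a given attainable hyperplane with a probability that is exponentially small in $\lambda$, and the exponent is the mean number of exceedances of that hyperplane. Thus the limit law determines these exponents up to type, and we show that the exponents determine the tail.

Section 2 introduces the setting, and Section 3 states the theorems. Section 4 compares them with earlier conditions, gives examples, and lists the cases left open. The proofs are in the Supplementary Material that follows.

## 2. Model and assumptions

Let $(X_i,Y_i)$, $i=1,\dots,n$, be a random sample from the law of $(X,Y)$, where $X=(1,X_{-1}')'\in\mathbb R^d$ has law $P_X$ and support $\mathcal X$. We assume throughout that $\mathrm E|X|<\infty$ and that $\mathcal X$ spans $\mathbb R^d$. Write $\mu=\mathrm EX$, $e_1=(1,0,\dots,0)'$, and $q_Y(\tau|x)=\inf\{y:\mathrm P(Y>y|X=x)\le\tau\}$.

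We consider upper tail levels $\tau_n$ with $k_n=n\tau_n\to k\in(0,\infty)$. Up to a constant, the check loss is

$$L_n(b)=k_n\bar X'b+\sum_{i=1}^n(Y_i-X_i'b)_+, \tag{2.1}$$

where $\bar X$ is the sample mean. A *regression quantile* is a minimizer of $L_n$. For $k_n<1$, the minimizers have no positive residual and do not depend on $k_n$. Hence the case $n\tau_n\to0$ is covered by taking any $k<1$.

Let $a_n>0$ and $b_n\in\mathbb R^d$ be constants. An *approximate regression quantile* is a possibly randomized $\hat\beta_n$ with $L_n(\hat\beta_n)\le\min L_n+o_P(a_n)$. We study

$$\hat Z_n=(\hat\beta_n-b_n)/a_n .$$

A law is *nondegenerate* if it is not a point mass. Let $\mathbb G$ be the group of maps $z\mapsto Az+v$, with $A\in(0,\infty)$ and $v\in\mathbb R^d$. Two laws have the same *type* if a map in $\mathbb G$ carries one to the other. Put $h_\xi(s)=(s^{-\xi}-1)/\xi$. Expressions of this kind are read as limits at $\xi=0$.

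Each result uses only the conditions that it names.

**(A1)** For some $\tau_U>0$, $q_Y(\tau|x)=x'\beta(\tau)$ for all $\tau\in(0,\tau_U]$ and $x\in\mathcal X$.

**(A2)** $\mathcal X$ is compact.

**(A3)** $P_X$ is a finite mixture of laws, each of which has a density bounded away from zero and infinity on a compact convex polytope. The polytopes may have any dimension, including zero.

**(A4)** There are $\xi\in\mathbb R$, a vector $c\ne0$, and a function $a(\cdot)>0$ such that

$$\lim_{\tau\downarrow0}\frac{\beta(s\tau)-\beta(\tau)}{a(\tau)}=c\,h_\xi(s)\quad\text{for all }s>0 .$$

**Remark 1.** Condition (A3) allows dummy variables together with continuous covariates. Under (A1) and (A4), monotonicity of quantiles gives $x'c\ge0$ on $\mathcal X$, so we may normalize $\mu'c=1$. The function $x'c$ is the scale of the conditional tail.

## 3. Main results

For a finite measure $\rho$ on $\mathcal X$, let $(x_i,\Gamma_i)$, with $\Gamma_1<\Gamma_2<\cdots$, be the points of a Poisson process on $\mathcal X\times(0,\infty)$ with intensity $\rho(dx)\,ds$. Define

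$$Q_{\xi,c,\rho}(z)=k\mu'z+\sum_{i}\{x_i'c\,h_\xi(\Gamma_i)-x_i'z\}_+ . \tag{3.1}$$

For $\rho=P_X$, denote the set of minimizers by $\mathcal Z_{\xi,c}$.

### 3.1 The linear quantile model

**Theorem 1.** *Suppose (A1) holds. If, for some $k$, $a_n$, $b_n$ and some sequence of approximate regression quantiles, $\hat Z_n\xrightarrow{d}Z$ with $Z$ nondegenerate, then (A4) holds. Moreover, $\xi$ and $c/\mu'c$ are determined by $k$, $P_X$, and the type of $Z$.*

The sufficiency direction uses the point process method of Knight (2001) and Chernozhukov (2005).

**Theorem 2.** *Suppose (A1), (A2), and (A4) hold. Suppose also that $x'c>0$ on $\mathcal X$, or $\xi>0$, or (A3) holds. Take any $k$, $a_n=a(1/n)$, and $b_n=\beta(1/n)$.*

*(i) The set $\mathcal Z_{\xi,c}$ is almost surely nonempty and compact. For any approximate regression quantiles, $\hat Z_n$ is tight. Each subsequential limit is nondegenerate and is the law of a random element of $\mathcal Z_{\xi,c}$.*

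*(ii) For some sequence of approximate regression quantiles, $\hat Z_n$ converges in distribution. It does so for every such sequence if $\mathcal Z_{\xi,c}$ is almost surely a single point $Z_{\xi,c}$. This is the case when $d\ge2$ and $X_{-1}$ has a density.*

**Corollary 1.** *Suppose (A1) and (A3) hold, $d\ge2$, and $X_{-1}$ has a density. For each $k$, the regression quantile has a nondegenerate limit for some $a_n,b_n$ if and only if (A4) holds. The possible limit types are exactly those of*

$$Z_{\xi,c},\qquad \xi\in\mathbb R,\quad \mu'c=1,\quad x'c\ge0\ \text{ on }\mathcal X,$$

*and different pairs $(\xi,c)$ give different types.*

The corollary follows from the two theorems and convergence of types. Every pair occurs, because we may take $\beta(\tau)=c\,h_\xi(\tau)$. Since (A4) does not involve $k$, in this setting convergence at one extreme level implies convergence at all of them.

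### 3.2 Limit laws without a model

For $\xi\ge0$, $c\in\mathbb R^d$, and a finite measure $\rho$ on $\{x\in\mathcal X:x'c>0\}$, put

$$\Lambda_{\xi,c,\rho}(z)=\int\Big(1+\xi\,\frac{x'z}{x'c}\Big)_+^{-1/\xi}\rho(dx).$$

Let $D$ be the interior of the set on which this convex function is finite.

**Theorem 3.** *Suppose (A2) holds and $Y$ is unbounded above. For given $k$, $a_n$, and $b_n$, the following are equivalent.*

*(i) There is a random vector $Z$ with a Lebesgue density such that $\hat Z_n\xrightarrow{d}Z$ for every sequence of approximate regression quantiles.*

*(ii) There are $b\in\mathbb R^d$ and $(\xi,c,\rho)$ as above such that*

$$n\,\mathrm P\big[Y>X'\{b_n+a_n(b+z)\}\big]\to\Lambda_{\xi,c,\rho}(z)\quad\text{for all }z\in D, \tag{3.2}$$

*and $Q_{\xi,c,\rho}$ almost surely has a unique minimizer, which lies in $D$.*

*In that case, $Z-b$ has the law of this minimizer. The parameters can be chosen so that, in addition, $n\mathrm P\{X\in\cdot\,,\,Y>X'(b_n+a_nb)\}\to\rho$ weakly.*

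**Remark 2.** Statement (i) is the usual conclusion of an argmin theorem. Within its scope, misspecification has only one effect on the form of the limit: the covariate law $P_X$ of the exceedances is replaced by another measure $\rho$.

## 4. Miscellaneous issues

### 4.1 Comparison with condition R1

For upper tails, R1 requires a vector $\beta_r$, a continuous $K>0$, and a survival function $\bar F_u$ in a maximum domain of attraction, such that $U=Y-X'\beta_r$ satisfies

$$\mathrm P(U>y|X=x)\sim K(x)\bar F_u(y)$$

uniformly in $x$, as $y$ increases to the endpoint of $\bar F_u$.

**Proposition 1.** *Suppose (A1), (A2), and (A4) hold. If $\xi\ne0$ and $x'c>0$ on $\mathcal X$, then R1 holds. If $\xi=0$ and R1 holds, then $c$ is a multiple of $e_1$.*

Among nonvanishing scales, R1 therefore misses exactly the types with $\xi=0$ and nonconstant $x'c$. These arise formally from the known laws by letting $\xi\to0$; compare Chernozhukov, Fernández-Val and Kaji (2017, Section 2.1).

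### 4.2 Weibull-type tails

Let $q_U(\cdot|x)$ and $q_u$ be the upper quantile functions of $U$ and $\bar F_u$. Conditions (C1) and (C2) of He, Wang and Tong (2020) contain the following requirements, for some $\theta>0$ and a continuous $K>0$.

**(W1)** The function $-\ln\bar F_u$ is regularly varying at infinity with index $1/\theta$, and $\ln\mathrm P(U>y|X=x)\sim K(x)\ln\bar F_u(y)$ uniformly in $x$.

**(W2)** For $s\ne1$ and $x\in\mathcal X$, $q_U(s\tau|x)/q_U(\tau|x)-1\sim\theta\ln s/\ln\tau$ as $\tau\to0$.

**Proposition 2.** *Suppose (A2) and (W1) hold.*

*(i) Under (A1) and (W2), $K(x)^{-\theta}=x'c$ for some $c$, and (A4) holds with $\xi=0$ and $a(\tau)=\theta q_u(\tau)/\ln(1/\tau)$. Hence Theorem 2 applies.*

*(ii) Without (A1) and (W2), statement (i) of Theorem 3 requires a vector $v$ with $K(x)^{-\theta}\le x'v$ on $\mathcal X$, and with equality on a set that spans $\mathbb R^d$.*

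In particular, if $d\ge2$ and $K^{-\theta}$ is strictly concave on a convex $\mathcal X$, then statement (i) of Theorem 3 fails for all $a_n$ and $b_n$.

### 4.3 Examples

**(M1)** Let $Y=X'\beta+(X'c)u$, where $c\ne0$, $x'c\ge0$ on $\mathcal X$, and $u$ is independent of $X$ and lies in any maximum domain of attraction. Then (A4) holds. This covers Gaussian and lognormal errors. Under (A3), Theorem 2 also covers the simulation design of He, Wang and Tong (2020), whose scale vanishes on an edge of the cube.

**(M2)** Let $X_{-1}$ be uniform on $[0,1]$, and let $\beta(e^{-t})=(3t,\;t\sin\ln\ln t)'$ for large $t$. Every conditional law has a Weibull-type tail and lies in the Gumbel domain. However, (A4) fails, so no extreme regression quantile has a nondegenerate limit.

**(M3)** Let $Y=m(X)+(X'c)u$, with $u$ standard exponential and independent of $X$, $m$ continuous, and $x'c>0$ on a compact $\mathcal X$. Then (3.2) holds with $\xi=0$, $a_n=1$, $b_n=c\ln n$, $b=0$, and $\rho(dx)=e^{m(x)/x'c}P_X(dx)$. If $d\ge2$ and $X_{-1}$ has a density, Theorem 3 and Lemma 5 give the limit law for any such $m$.

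### 4.4 Cases left open

Theorem 2 does not cover unbounded designs. Nor does it cover a vanishing scale with $\xi\le0$ when (A3) fails. Theorem 3 does not cover bounded responses or limits with a singular part. We do not treat normalization by matrices, dependent data, or intermediate orders.

## Supplementary Material

### S1. Lemmas

A point $(x,y)$ lies *above* $z$ if $y>x'z$. Put $y_{ni}=(Y_i-X_i'b_n)/a_n$ and

$$Q_n(z)=k_n\bar X'z+\sum_{i\le n}(y_{ni}-X_i'z)_+ ,$$

so that $Q_n(\hat Z_n)\le\min Q_n+o_P(1)$. If $N$ of the residuals at $z$ are at least $\epsilon$, then

$$Q_n(z+\epsilon e_1)\le Q_n(z)-(N-k_n)\epsilon. \tag{S.1}$$

Let $\Pi(u)=\mathrm P\{\mathrm{Poisson}(u)\le k\}$, with $\Pi(\infty)=0$. This function is strictly decreasing, and $\ln\Pi(u)\sim-u$ as $u\to\infty$.

We use two standard facts. The first is convergence of types. If $Z_n$ and $g_nZ_n$ have nondegenerate limits, with $g_n\in\mathbb G$, then $(g_n)$ is relatively compact in $\mathbb G$. Also, only the identity preserves a nondegenerate law.

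The second is that a measurable or locally bounded homomorphism from $(0,\infty)$ into $\mathbb G$ has the form

$$f_tz=z+(c+\xi z)(t^\xi-1)/\xi. \tag{S.2}$$

Indeed, its scale is $t^\xi$ by Cauchy's equation. Its shift is fixed by commutativity if $\xi\neq0$, and by Cauchy's equation if $\xi=0$.

A *curve* is a right-continuous map $f:(0,\infty)\to\mathbb R^d$ such that $x'f$ is nonincreasing for every $x\in\mathcal X$. Types of curves are defined through $\mathbb G$. Put

$$N_f(z,r)=\int_0^\infty\mathrm P\big[X'\{f(s)-z\}>r|X|\big]\,ds,\qquad N_f(z)=N_f(z,0).$$

Note that $N_f(f(s))\le s$.

**Lemma 1.** *Let $x_1,x_2,\dots$ be independent with law $\rho$, and let $C=\{u:x'u\ge0\ \rho\text{-a.e.}\}$. Suppose $2\delta:=\min\{k\mu'u:u\in C,|u|=1\}>0$. Then almost surely, for all large $m$,*

$$k\mu'u+\sum_{i\le m}(-x_i'u)_+\ge\delta|u|\quad\text{for all }u. \tag{S.3}$$

*Proof.* Almost surely, the sequence visits every open set of positive $\rho$-measure infinitely often. The left side then tends to infinity for each $u\notin C$, and it is at least $2\delta$ for unit $u\in C$. The open sets on which it exceeds $\delta$ increase with $m$ and cover the unit sphere. Compactness finishes the proof. ∎

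Call a finite family satisfying (S.3) *anchoring*. If the points $(x_i,y_i)$ with $y_i\ge x_i'v$ include an anchoring family, then

$$k\mu'z+\sum_i(y_i-x_i'z)_+\ge k\mu'v+\delta|z-v|\quad\text{for all }z. \tag{S.4}$$

Lemma 1 applies to $P_X$, because $\mu'u=\mathrm E|X'u|>0$ on $C\setminus\{0\}$. For this law, put $\kappa=1+k|\mu|/\delta$. Let $p(r)$ be the probability that a sample from $P_X$ of Poisson$(r)$ size is anchoring. Then $p(r)>0$, and $p(r)\to1$ as $r\to\infty$.

The next lemma is a form of the equality case in Young's integral inequality.

**Lemma 2.** *Let $f,g$ be curves such that $N_f(g(t))\le N_g(g(t))$ and $N_g(f(t))\le N_f(f(t))$ for almost all $t$. Then $f=g$.*

*Proof.* Let $T$ be a continuity point of both curves. Put $u=X'f$, $v=X'g$, and

$$[u,v]=\int_0^T\!\!\int_0^\infty \mathrm I\{u(s)>v(t)\}\,ds\,dt .$$

Integrating the hypotheses over $(0,T)$ gives $\mathrm E\Delta\le0$, where $\Delta=[u,v]+[v,u]-[u,u]-[v,v]$.

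Let $p_y$ and $q_y$ be the lengths of the subsets of $(0,T)$ on which $u=y$ and $v=y$, respectively. Then $[u,u]=(T^2-\sum p_y^2)/2$ and $[v,v]=(T^2-\sum q_y^2)/2$. The square $(0,T)^2$ contributes $T^2-\sum p_yq_y$ to $[u,v]+[v,u]$. Hence

$$\Delta=\tfrac12\sum_y(p_y-q_y)^2+\int_0^T\!\!\int_T^\infty\big[\mathrm I\{u(s)>v(t)\}+\mathrm I\{v(s)>u(t)\}\big]\,ds\,dt .$$

The last integral must vanish almost surely. It is positive whenever $u(T)\ne v(T)$. Thus $X'f(T)=X'g(T)$ almost surely, and $f(T)=g(T)$. ∎

**Lemma 3.** *Let $\gamma$ be a curve, let $(X_i,\Gamma_i)$ be Poisson points with intensity $P_X(dx)\,ds$, and put $Q_\gamma(z)=k\mu'z+\sum_i\{X_i'\gamma(\Gamma_i)-X_i'z\}_+$. Suppose that, almost surely, at most $k$ of the points $(X_i,X_i'\gamma(\Gamma_i))$ lie above the random vector $Z$. Suppose also that $Q_\gamma(Z)\le Q_\gamma(\gamma(s))$ almost surely for each continuity point $s$. Then, for all $z$, all $r\ge0$, and all continuity points $s<t$,*

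$$\mathrm P(|Z-z|\le r)\le\Pi\{N_\gamma(z,r)\}, \tag{S.5}$$

$$\mathrm P\{|Z-\gamma(s)|\le\kappa|\gamma(s)-\gamma(t)|\}\ge e^{-N_\gamma(\gamma(s))}\,p(t-s). \tag{S.6}$$

*Proof.* If $|Z-z|\le r$, every point with $X_i'\{\gamma(\Gamma_i)-z\}>r|X_i|$ lies above $Z$. The number of such points is Poisson with mean $N_\gamma(z,r)$, which gives (S.5).

Consider the event that no point lies above $\gamma(s)$, and the event that the points with $\Gamma_i\in(s,t]$ are anchoring. They are independent, because the first involves only $\Gamma_i<s$. On their intersection, (S.4) gives

$$k\mu'\gamma(t)+\delta|Z-\gamma(t)|\le Q_\gamma(Z)\le k\mu'\gamma(s),$$

and (S.6) follows. ∎

Let $\mathcal C(Z)$ be the set of nonconstant curves that satisfy (S.5) and (S.6). It depends only on $k$, $P_X$, and the law of $Z$.

**Lemma 4.** *Let $\gamma,\tilde\gamma$ be curves. Suppose that, for every integer $\lambda\ge1$, each of $\gamma(\cdot/\lambda)$ and $\tilde\gamma(\cdot/\lambda)$ has the type of a member of $\mathcal C(Z)$. Then $\gamma$ and $\tilde\gamma$ have the same type.*

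*Proof.* Write the two members as $A_\lambda\gamma(\cdot/\lambda)+v_\lambda$ and $\tilde A_\lambda\tilde\gamma(\cdot/\lambda)+\tilde v_\lambda$. With $M_\lambda=A_\lambda+\tilde A_\lambda+|\tilde v_\lambda-v_\lambda|$, put

$$f_\lambda=A_\lambda\gamma/M_\lambda,\qquad g_\lambda=(\tilde A_\lambda\tilde\gamma+\tilde v_\lambda-v_\lambda)/M_\lambda .$$

Along a subsequence, $f_\lambda\to f=A\gamma$ and $g_\lambda\to g=\tilde A\tilde\gamma+v$, where $A,\tilde A\ge0$ and $A+\tilde A+|v|=1$.

Let $s<t$ be continuity points of $\tilde\gamma$. Apply (S.6) to the second member at $(\lambda s,\lambda t)$, and bound the same probability by (S.5) for the first member. This gives

$$e^{-\lambda N_{\tilde\gamma}(\tilde\gamma(s))}\,p(\lambda(t-s))\le\Pi\big\{\lambda N_{f_\lambda}\big(g_\lambda(s),\kappa|g_\lambda(s)-g_\lambda(t)|\big)\big\}.$$

Let $\lambda\to\infty$ and then $t\downarrow s$, using Fatou's lemma each time. We obtain

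$$N_f(g(s))\le N_{\tilde\gamma}(\tilde\gamma(s))\le s.$$

If $\tilde A>0$, the middle term equals $N_g(g(s))$. If $\tilde A=0$, the left side does not depend on $s$, so it is zero. In both cases $N_f(g(s))\le N_g(g(s))$.

The same argument applies with the curves interchanged, so $f=g$ by Lemma 2. Both $\gamma$ and $\tilde\gamma$ are nonconstant. If one of $A,\tilde A$ were zero, then $A$, $\tilde A$, and $v$ would all vanish. Hence both are positive. ∎

**Lemma 5.** *Suppose (A2) holds, $d\ge2$, $X_{-1}$ has a density, and $\rho$ is equivalent to $P_X$. Let $c\ne0$ and $x'c\ge0$ on $\mathcal X$. Then $Q=Q_{\xi,c,\rho}$ almost surely has a unique minimizer.*

*Proof.* Put $\gamma=c\,h_\xi$ and $y_i=x_i'\gamma(\Gamma_i)$. Let $Q^j$ be $Q$ without its first $j$ summands. Each $Q^j$ is lower semicontinuous, and is coercive by (S.4). Its minimum satisfies $m_j\le k\mu'\gamma(\Gamma_{j+1})$, whereas (S.4) gives $m_0\ge k\mu'\gamma(\Gamma_i)$ for large $i$. Thus $m_0=m_{j-1}>m_j$ for some $j$, and every minimizer of $Q$ minimizes $Q^{j-1}$.

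The function $V_j(x,y)=\min_z\{Q^j(z)+(y-x'z)_+\}$ is locally Lipschitz in $(x_{-1},y)$. Given the later points, $(x_{j,-1},y_j)$ has a density. By Rademacher's theorem, almost surely each $V_j$ is differentiable at $(x_j,y_j)$.

Take the index $j$ found above. Then $\partial_yV_j>0$ at $(x_j,y_j)$, since $V_j$ is convex in $y$ and equals $m_j$ for very negative $y$. Let $z$ minimize $Q$. For every $u$ with $u_1=0$,

$$V_j(x_j+u,\,y_j+u'z)\le V_j(x_j,y_j).$$

Differentiating at $u=0$ gives $z_{-1}=-\nabla_{x_{-1}}V_j/\partial_yV_j$. So the slopes are unique.

Finally, suppose $z\pm\epsilon e_1$ both minimize $Q$. Every summand is then affine on this segment, so no residual at $z$ lies in $(-\epsilon,\epsilon)$. Hence $Q$ is affine near $z$, and so constant there. This contradicts uniqueness of the slopes. ∎

The last lemma uses the moment argument for local Radon uniqueness of Strichartz (1982). See Boman and Lindskog (2009) for related Cramér–Wold theorems. Write $E_z=\{(x,y)\in\mathcal X\times\mathbb R:y>x'z\}$.

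**Lemma 6.** *Suppose (A2) holds. Let $O$ be open, with $O+[0,\infty)e_1\subset O$. Two measures that give the same finite mass to every $E_z$, $z\in O$, agree on $\bigcup_{z\in O}E_z$.*

*Proof.* Fix $z\in O$. Replacing $y$ by $y-x'z$, we may take $z=0$. Let $\sigma$ be the difference of the measures on $E_0$. For $\psi\in C_c^\infty(0,\infty)$ and small $u$, the hypothesis gives $\int\psi(y-x'u)\,d\sigma=0$. Differentiation gives $\int\psi^{(|\alpha|)}(y)x^\alpha\,d\sigma=0$ for every multi-index $\alpha$.

Thus the $y$-marginal of $x^\alpha\sigma$ has a polynomial density on $(0,\infty)$. It has finite variation, so it vanishes. Polynomials are dense in $C(\mathcal X)$, and hence $\sigma=0$. ∎

### S2. Proofs of the propositions

*Proof of Proposition 1.* Let $\xi\ne0$ and $\mu'c=1$. Apply Theorem B.2.2 of de Haan and Ferreira (2006) to $x'\beta$ for $d$ linearly independent $x\in\mathcal X$. It gives $\{\beta(\tau)-\beta_r\}/a(\tau)\to c/\xi$, with $\beta_r=0$ if $\xi>0$ and $\beta_r=\beta(0+)$ if $\xi<0$. Hence $q_U(\tau|x)\sim x'c\,q_u(\tau)$ uniformly in $x$, where $q_u=\mu'(\beta-\beta_r)$ varies regularly with index $-\xi$. Inversion gives R1 with $K(x)=(x'c)^{1/\xi}$.

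Now let $\xi=0$, and let R1 hold. For small $\tau$, $q_U(\tau|x)$ lies between the values $q_u\{(1\pm\epsilon)\tau/K(x)\}$. Tail equivalence at a point with $x'c>0$ puts $\bar F_u$ in the Gumbel domain, say with auxiliary function $a_u$. Then $x'\{\beta(s\tau)-\beta(\tau)\}/a_u(\tau)\to-\ln s$ for every $x\in\mathcal X$. So $x'c$ is constant. ∎

*Proof of Proposition 2.* (i) Condition (W1) gives $q_U(\tau|x)\sim K(x)^{-\theta}q_u(\tau)$. With (W2), we get $x'\{\beta(s\tau)-\beta(\tau)\}/a(\tau)\to-K(x)^{-\theta}\ln s$. The vector itself converges, because $\mathcal X$ spans $\mathbb R^d$.

(ii) Choose the parameters as in the last sentence of Theorem 3, and put $v_n=(b_n+a_nb-\beta_r)/q_u(1/n)$. The support of $\rho$ spans $\mathbb R^d$, since the minimizer of (3.1) is unique. By (W1), for each $t>0$ and uniformly in $x$,

$$\mathrm P\{U>t\,q_u(1/n)\mid X=x\}=n^{-K(x)t^{1/\theta}+o(1)} .$$

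Fix $\eta>0$. Along no subsequence can $x'v_n\le K(x)^{-\theta}-\eta$ hold near a point of $\mathcal X$, because $\rho$ is finite. Nor can $x'v_n\ge K(x)^{-\theta}+\eta$ hold near a point of the support of $\rho$.

If $|v_n|\to\infty$ along a subsequence, a limit of $v_n/|v_n|$ would therefore be orthogonal to that support. So $v_n$ is bounded, and any limit point has the stated properties. ∎

### S3. Proofs of the theorems

For Theorems 1 and 2 we use a coupling. Let $(X_i,\Gamma_i)$ be as in Lemma 3. Up to order, the sample has the law of $\big(X_i,\,q_Y(\Gamma_i/\Gamma_{n+1}|X_i)\big)$, $i\le n$. We realize $\hat Z_n$ on an extension of this space. Put

$$s_{ni}=n\Gamma_i/\Gamma_{n+1},\qquad\gamma_n(s)=\{\beta(s/n)-b_n\}/a_n\quad(s\le n\tau_U).$$

Then $s_{ni}\to\Gamma_i$ almost surely, and $y_{ni}=X_i'\gamma_n(s_{ni})$ whenever $s_{ni}\le n\tau_U$. No observation with $s_{ni}\ge s$ lies above $\gamma_n(s)$.

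#### Proof of Theorem 1

*Step 1: $\gamma_n(s)$ is bounded for each $s$.* Suppose that $|\gamma_n(s)|\to\infty$ and $\gamma_n(s)/|\gamma_n(s)|\to u$ along a subsequence.

If $\mathrm P(X'u>0)>0$, then with positive probability the first $\lfloor k\rfloor+1$ points have $\Gamma_i<s$ and $X_i'u>0$. Their heights $y_{ni}$ tend to infinity. Since $\hat Z_n$ is tight, (S.1) contradicts approximate minimality.

Otherwise $\mu'u<0$. On the event $\Gamma_1>s$,

$$k_n\bar X'\hat Z_n\le Q_n(\gamma_n(s))+o_P(1)=k_n\bar X'\gamma_n(s)+o_P(1)\to-\infty,$$

which contradicts tightness.

*Step 2: limit curves belong to $\mathcal C(Z)$.* By Helly's theorem, every subsequence has a further one along which $\gamma_n$ converges to a curve $\gamma$ at its continuity points. Then $y_{ni}\to X_i'\gamma(\Gamma_i)$ almost surely. We may also assume that $\hat Z_n$ converges jointly with the Poisson points.

By (S.1), for any fixed set of $\lfloor k\rfloor+1$ indices, the smallest of the $(y_{ni}-X_i'\hat Z_n)_+$ is $o_P(1)$. So at most $k$ limit points lie above $Z$.

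At a continuity point $s$, we have $Q_n(\gamma_n(s))\to Q_\gamma(\gamma(s))$. In the inequality $Q_n(\hat Z_n)\le Q_n(\gamma_n(s))+o_P(1)$, keep the first $m$ summands on the left. Letting $n\to\infty$ and then $m\to\infty$ gives $Q_\gamma(Z)\le Q_\gamma(\gamma(s))$.

Lemma 3 now applies. If $\gamma$ were constant, (S.6) with $t\to\infty$ would make $Z$ degenerate. Thus $\gamma\in\mathcal C(Z)$.

*Step 3: all limit curves have one type.* Let $\lambda>0$ and $m=\lfloor\lambda n\rfloor$. Then

$$\gamma_m(s)=(a_n/a_m)\,\gamma_n(sn/m)+(b_n-b_m)/a_m .$$

Along a further subsequence, $\gamma_m$ has a nonconstant limit, and $\gamma_n(sn/m)\to\gamma(s/\lambda)$ at continuity points. Evaluating at two suitable values of $s$ shows that the coefficients converge, with a positive scale. So $\gamma(\cdot/\lambda)$ has the type of a limit curve.

By Lemma 4, any two limit curves have the same type. In particular, $\gamma(\cdot/\lambda)=f_\lambda\gamma$ for a unique $f_\lambda\in\mathbb G$. The map $\lambda\mapsto f_\lambda$ is a measurable homomorphism. Since $\gamma(s)=f_{1/s}\gamma(1)$, (S.2) shows that every limit curve has the type of $c\,h_\xi$, for one pair $(\xi,c)$ with $\mu'c=1$.

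*Step 4: conclusion.* Put $a(\tau)=\mu'\{\beta(\tau/2)-\beta(\tau)\}/h_\xi(2)$ and $n=\lfloor1/\tau\rfloor$. The limit curves are continuous, so subsequential convergence of $\gamma_n$ is locally uniform. Hence $a(\tau)>0$ for small $\tau$, and

$$\frac{\beta(s\tau)-\beta(\tau)}{a(\tau)}=h_\xi(2)\,\frac{\gamma_n(sn\tau)-\gamma_n(n\tau)}{\mu'\{\gamma_n(n\tau/2)-\gamma_n(n\tau)\}}\to c\,h_\xi(s).$$

This is (A4).

Suppose two models with the same $k$ and $P_X$ have limits of the same type. After changing constants, they have the same limit $Z$. Lemma 4 applies to their limit curves, so $\xi$ and $c/\mu'c$ agree. ∎

#### Proof of Theorem 2

Here $\gamma_n\to\gamma=c\,h_\xi$ locally uniformly. The function $Q=Q_\gamma$ is convex, lower semicontinuous, finite at $\gamma(\Gamma_1)$, and coercive by (S.4). Hence $\mathcal Z_{\xi,c}$ is nonempty and compact. Let $Z^\circ$ be its point of least norm. We claim that, for each $\epsilon>0$,

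$$Q_n(Z^\circ+\epsilon e_1)\le\min Q+k\epsilon+o_P(1). \tag{S.7}$$

Each fixed summand converges. It is therefore enough to show that, with high probability, no observation with large $s_{ni}$ lies above $Z^\circ+\epsilon e_1$.

Suppose that, on a compact set $\mathcal X_0\subset\mathcal X$,

$$\lim_{s\to\infty}x'\gamma(s)\le x'Z^\circ. \tag{S.8}$$

By compactness, $x'\gamma(s_0)<x'Z^\circ+\epsilon$ on $\mathcal X_0$ for some $s_0$. The same then holds for $\gamma_n(s_0)$ when $n$ is large. This settles the observations with $X_i\in\mathcal X_0$.

If $\xi\le0$ and $x'c>0$, the limit in (S.8) is $-\infty$. If $\xi>0$, a failure of (S.8) at $x$ would give infinitely many points near $x$ with residuals above a positive constant. This contradicts $Q(Z^\circ)<\infty$.

There remains the case of (A3) with $\xi\le0$, where we treat each mixture component separately. We may suppose that $x'c$ vanishes on a nonempty face $F$ of its polytope, of codimension $r\ge0$. On the polytope, $x'c$ is comparable to the distance from $F$. So for each open set $W$ meeting $F$, the component gives mass of exact order $\eta^r$ to $\{x\in W:x'c\le\eta\}$ as $\eta\to0$.

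If $r|\xi|\le1$, then $\int^\infty|h_\xi(s)|^{-r}ds=\infty$. Almost surely, for every such $W$ and every $\eta>0$, infinitely many $i$ have $X_i\in W$ and $X_i'\gamma(\Gamma_i)\ge-\eta$. Finiteness of $Q(Z^\circ)$ forces $x'Z^\circ\ge0$ on $F$, and (S.8) holds on the polytope.

If $r|\xi|>1$, choose $\alpha\in(1/r,|\xi|)$. For some $\eta>0$ and all $\tau\le\tau_0$,

$$x'\{\beta(\tau/2)-\beta(\tau)\}\ge\eta\,a(\tau)\,x'c .$$

This holds at the vertices outside $F$ by (A4), and at the vertices in $F$ by monotonicity. It extends to the polytope by linearity.

The function $a$ varies regularly with index $|\xi|$. For small $\tau_0$, Potter's bound gives $a(s/n)/a(1/n)\ge s^\alpha/2$ for $1\le s\le n\tau_0$. Thus, in this component, $y_{ni}\le-\eta's_{ni}^\alpha X_i'c$ for $2\le s_{ni}\le n\tau_0$. By monotonicity, the bound extends to $s_{ni}\le n$ with a smaller $\eta'>0$. For fixed $M$, the expected number of these observations with $s_{ni}>s_0$ and $y_{ni}>-M$ is then $O(s_0^{1-r\alpha})$, uniformly for large $n$. This proves (S.7).

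By (S.4), the $Q_n$ are almost surely uniformly coercive for large $n$. With (S.7), this makes $\hat Z_n$ tight. The truncation argument of Step 2 above shows that every joint limit satisfies $Q(Z)\le\min Q$. Letting $t\downarrow s$ in (S.6) puts every $\gamma(s)$ in the support of $Z$, so $Z$ is nondegenerate.

Coercivity and Fatou's lemma also give $\liminf\min Q_n\ge\min Q$. Hence $Z^\circ+\epsilon_ne_1$ is a convergent approximate minimizer if $\epsilon_n\downarrow0$ slowly. The remaining assertions follow from (i) and Lemma 5. ∎

#### Proof of Theorem 3

Put $R=\max_{\mathcal X}|x|$ and $T_nz=b_n+a_nz$. Let $\nu_n$ be $n$ times the law of $(X_1,y_{n1})$, and let $\Lambda_n(z)=\nu_n(E_z)$.

**(ii) implies (i).** Take $b=0$. The limit in (3.2) is continuous on $D$ and tends to zero along $z+te_1$. So the $\nu_n$ are bounded and tight on each $E_z$, $z\in D$. By Lemma 6, every limit agrees on these sets with the intensity of the points $(x_i,x_i'c\,h_\xi(\Gamma_i))$.

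The Poisson limit theorem gives $Q_n\xrightarrow{d}Q_{\xi,c,\rho}$ at finitely many points of $D$. By convexity, the convergence is locally uniform on $D$. All approximate minimizers therefore converge to the unique minimizer.

Near that minimizer, (3.1) is a finite sum. By uniqueness, it interpolates $d$ points with linearly independent covariates. Their heights have a joint density given the covariates, so the minimizer has a density.

**(i) implies (ii).** Let $\hat Z_n$ be an exact minimizer of $Q_n$. Let $S$ be the support of $Z$, and let $O$ be the interior of the convex hull of $S+[0,\infty)e_1$. Since $Z$ has a density, $\mathrm P(Z\in O)=1$. For the same reason, every subset of full Lebesgue measure in $S$ is dense in $S$. A map in $\mathbb G$ that preserves $S$ also preserves $O$.

*Step 1: replacing $k_n\bar X$ by $k\mu$.* Let $\epsilon_n\to0$. For a given coordinate, choose ordered points of $\{Q_n\le\min Q_n+\epsilon_n\}$ whose difference is at least half the width of this set, with the width truncated at one. Both points converge in law to $Z$, so their difference in that coordinate is $o_P(1)$. The diameter of the set is therefore $o_P(1)$. By convexity, for each $r>0$,

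$$\lim_{\epsilon\downarrow0}\liminf_n\mathrm P\big\{Q_n(z)\ge Q_n(\hat Z_n)+\epsilon|z-\hat Z_n|\ \text{ whenever }|z-\hat Z_n|>r\big\}=1. \tag{S.9}$$

Replacing $k_n\bar X$ by $k\mu$ adds a linear function whose gradient tends to zero, so it preserves (S.9). From now on, we make this replacement in $Q_n$ and $L_n$. Let $\mathcal B_n$ be the set of minimizers of the new $L_n$. With probability tending to one, $\mathcal B_n$ is nonempty, and $T_n^{-1}\mathcal B_n$ lies within $o_P(1)$ of $\hat Z_n$.

We use three properties, familiar from the theory of random convex programs (Campi and Garatti, 2008).

- (P1) At most $k$ observations lie above a minimizer.
- (P2) A minimizer remains one when observations not above it are added.
- (P3) For each minimizer, there are at most $k+d$ observations such that it remains a minimizer for every subsample containing them.

The first follows from (S.1), and the second is immediate. For the third, the optimality condition is $k\mu=\sum\alpha_iX_i$, with $\alpha_i=1$ above the hyperplane, $\alpha_i=0$ below it, and $\alpha_i\in[0,1]$ on it. An extreme solution has at most $d$ fractional weights, and $\sum\alpha_i=k$.

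*Step 2: limits of $\Lambda_n$.* By (P1), for all $z$ and $r>0$,

$$\mathrm P(|Z-z|<r)\le\Pi\{\limsup_n\Lambda_n(z+rRe_1)\}.$$

If $z$ is a convex combination of $z_1,\dots,z_m$, then $E_z\subset\bigcup_jE_{z_j}$. It follows that $\sup_n\Lambda_n(z)<\infty$ on $O$. Letting $r\to\infty$ shows that no mass escapes to $y=+\infty$.

Thus $(\nu_n)$ is vaguely relatively compact on $\Omega=\bigcup_{z\in O}E_z$. For a limit $\nu$, put $\Lambda(z)=\nu(E_z)$ for $z\in O$, and let $\mathcal L$ be the set of these functions. Along the defining subsequence, for small $\epsilon>0$,

$$\Lambda(z)\le\liminf\Lambda_n(z)\le\limsup\Lambda_n(z)\le\Lambda(z-\epsilon e_1).$$

Each $\Lambda$ is lower semicontinuous. It is continuous wherever $\nu(\partial E_z)=0$, and hence almost everywhere.

For each $L<\infty$, there are $\delta_L>0$ and $M_L<\infty$ such that, for all $\Lambda\in\mathcal L$ and $z\in O$,

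$$\Lambda(z)\le L\quad\Longrightarrow\quad\mathrm P(\mu'Z\le\mu'z)\ge e^{-L}\ \text{ and }\ \mu'z\ge\delta_L|z|-M_L. \tag{S.10}$$

Indeed, with limiting probability at least $e^{-L}$, no observation lies above $z+\epsilon e_1$. On that event, $Q_n(z+\epsilon e_1)=k(\mu'z+\epsilon)$. Since $Q_n(u)\ge k\mu'u$ for all $u$, this gives the first assertion. For the second, take $r=1$ in (S.9). Choose the constants so that its event and $\{|\hat Z_n|\le M\}$ jointly have limiting probability above $1-e^{-L}$. Intersecting with the event just considered gives the bound.

We obtain the following *compactness criterion*. Let $\varphi_j\in\mathbb G$ preserve $S$, and let $\Lambda^j,\tilde\Lambda^j\in\mathcal L$. Suppose that

$$\Lambda^j(\varphi_j(z+\epsilon e_1))\quad\text{and}\quad\tilde\Lambda^j(\varphi_j^{-1}(z+\epsilon e_1))$$

are bounded in $j$, for almost every $z\in S$ and every $\epsilon>0$. Then $(\varphi_j)$ is relatively compact in $\mathbb G$.

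To prove it, write $\varphi_jz=A_jz+v_j$. By symmetry, we may assume $A_j\le1$. If $|v_j|\to\infty$, then (S.10) gives $\mu'v_j\to\infty$. Hence $\mu'\varphi_j^{-1}z\to-\infty$ for every $z$, contrary to (S.10). If $v_j\to v$ and $A_j\to0$, then (S.10) gives both $\mathrm P(\mu'Z\le\mu'v)>0$ and $\mu'Z\ge\mu'v$ almost surely. This is impossible, because $\mu'Z$ has no atom.

*Step 3: changing the sample size.* For $\lambda\ge1$, let $m=\lfloor\lambda n\rfloor$ and $G_{n,\lambda}=T_n^{-1}T_m$. Select a member $\beta^*$ of $\mathcal B_m$, and its observations in (P3), from the unordered sample. Given that sample, these observations are among the first $n$ with probability at least $\lambda^{-k-d}-o(1)$. In that case $\beta^*\in\mathcal B_n$.

Hence $T_n^{-1}\beta^*=G_{n,\lambda}T_m^{-1}\beta^*$ is tight, and its limit laws are bounded by $\lambda^{k+d}$ times the law of $Z$. By convergence of types, $(G_{n,\lambda})_n$ is relatively compact. Each limit $g_\lambda$ satisfies $g_\lambda S\subset S$.

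Take a subsequence along which $\nu_n\to\nu$ and $G_{n,\lambda}\to g_\lambda$. Let $z\in O$, $r>0$, and $\epsilon=2rR$. Property (P1) for the sample of size $m$ gives

$$\mathrm P(|g_\lambda Z-z|\le r)\le\Pi\{\lambda\Lambda(z+\epsilon e_1)\}. \tag{S.11}$$

If $z-\epsilon e_1\in O$, apply (P2) on the event that none of the last $m-n$ observations lies above $z-rRe_1$. This gives

$$\mathrm P(|g_\lambda Z-z|\le r)\ge\mathrm P(|Z-z|<r)\,e^{-\lambda\Lambda(z-\epsilon e_1)}. \tag{S.12}$$

In particular, $S\cap O\subset g_\lambda S$. Therefore $g_\lambda S=S$.

Now let $\Lambda,\tilde\Lambda\in\mathcal L$. Choose corresponding $g_\lambda,\tilde g_\lambda$ for all integers $\lambda$ by a diagonal argument, and put $\varphi_\lambda=g_\lambda\tilde g_\lambda^{-1}$. Use (S.12) for $\tilde\Lambda$, and (S.11) for $\Lambda$ on the image of the ball under $\varphi_\lambda$. For $z\in S\cap O$ and small $\epsilon$, we obtain

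$$\limsup_{\lambda\to\infty}\Lambda(\varphi_\lambda(z+\epsilon e_1))\le\tilde\Lambda(z-\epsilon e_1).$$

The same holds with the roles reversed. By the compactness criterion, $\varphi_\lambda$ has a limit point $\varphi\in\mathbb G$, which preserves $S$. Lower semicontinuity and $\epsilon\downarrow0$ give

$$\tilde\Lambda=\Lambda\circ\varphi\quad\text{almost everywhere on }S. \tag{S.13}$$

Every member of $\mathcal L$ is bounded by $\sup_n\Lambda_n$. So the criterion also shows that all maps $\varphi$ occurring in (S.13) lie in one compact subset of $\mathbb G$.

*Step 4: self-similarity on $S$.* Fix $\Lambda\in\mathcal L$ and $t\ge1$. We have $\Lambda_{\lfloor tn\rfloor}=(\lfloor tn\rfloor/n)\,\Lambda_n\circ G_{n,t}$. Hence $t\Lambda\circ g_t$ agrees almost everywhere with a member of $\mathcal L$. By (S.13), a map $f_t=g_t\varphi^{-1}$ preserves $S$ and satisfies

$$\Lambda(f_tz)=\Lambda(z)/t\quad\text{for almost every }z\in S. \tag{S.14}$$

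Set $f_{1/t}=f_t^{-1}$.

A map that preserves $S$ and satisfies (S.14) with $t=1$ has relatively compact powers, by the criterion. It is therefore the identity. So $f_t$ is unique, and $t\mapsto f_t$ is a homomorphism. The criterion also makes it locally bounded, so it has the form (S.2). By (S.13), the groups for different members of $\mathcal L$ are conjugate and have the same $\xi$.

Since $g_t=f_t\varphi$, we get $\limsup_na_{tn}/a_n\le Mt^\xi$ for integers $t$, with $M$ independent of $t$. If $\xi<0$, this bound is below $1/2$ for some $t$. Also $|b_{tn}-b_n|=O(a_n)$. Then $a_n$ and $b_n$ are bounded along $n=t^j$. As $Y$ is unbounded above, $\Lambda_n(z)\to\infty$ along this sequence, contrary to Step 2. Hence $\xi\ge0$.

*Step 5: self-similarity on $O$.* Shift $b_n$ by $a_nb$ so that $0\in O$. This changes only $c$ in (S.2). Call $z\in S\cap O$ *good* if $\Lambda(f_tz)=\Lambda(z)/t$ for almost every $t$. By Fubini's theorem, almost every $z\in S$ is good. For good $z$, lower semicontinuity gives $\Lambda(f_tz)\le\Lambda(z)/t$ for all $t$.

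Each $z_0\in O$ is the center of a ball $B$ contained in the convex hull of finitely many upward shifts of good points. Therefore

$$\nu\Big(\bigcup_{z\in B}E_{f_tz}\Big)\le M/t\quad\text{for all }t>0. \tag{S.15}$$

If $x'(c+\xi z)<0$, then $(x,y)\in E_{f_tz}$ for all large $t$. By (S.15), $\nu$-almost every point thus has $x'(c+\xi z)\ge0$ for all $z\in O$. If $\xi>0$, openness of $O$ bounds $x'(c+\xi z)$ away from zero for each $z\in O$. If $\xi=0$, a point of $E_z$ with $x'c=0$ stays in every $E_{f_tz}$, so such points have measure zero.

Almost every point therefore has $x'c>0$ and $y=x'c\,h_\xi(s)$ for a unique $s>0$. Put

$$w=x/x'c,\qquad V_z=-\ln s-\xi^{-1}\ln(1+\xi w'z).$$

The point belongs to $E_{f_tz}$ exactly when $V_z>\ln t$. For good $z$, the image of $\nu$ under $V_z$ is thus $\Lambda(z)e^{-v}dv$.

The gradient of $V_z$ is $-w/(1+\xi w'z)$. Near $z_0$, its denominator lies between two positive constants. So (S.15) gives an $\epsilon>0$ with

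$$\nu(V_{z_0}+\epsilon|w|>v)\le Me^{-v}\quad\text{for all }v\in\mathbb R. \tag{S.16}$$

Let $\psi$ be a Schwartz function whose Fourier transform has compact support. It is entire, and $|\psi(\zeta)|\le M(1+|\zeta|^2)^{-1}e^{M|\operatorname{Im}\zeta|}$. Define

$$\Psi(z)=\int e^{V_z}\psi(V_z)\,d\nu .$$

For small $\eta$ and complex $z$ with $|z-z_0|\le\eta$, the function $V_z$ is holomorphic, and $|V_z-V_{z_0}|\le M\eta|w|$. Here we use that $w$ is bounded when $\xi>0$. The integrand is therefore bounded by

$$M'(1+V_{z_0}^2)^{-1}e^{M'\eta|w|},$$

with $M'$ independent of small $\eta$. By (S.16), the cell $\{j\le V_{z_0}<j+1,\ l\le|w|<l+1\}$ has mass at most $Me^{-j-\epsilon l}$. Restoring the factor $e^{V_{z_0}}$, which the last display omits, the absolute integral is at most a constant times

$$\sum_{j\in\mathbb Z}\sum_{l\ge0}(1+j^2)^{-1}e^{-(\epsilon-M'\eta)l}.$$

That is, the dominating function is $M'e^{V_{z_0}}(1+V_{z_0}^2)^{-1}e^{M'\eta|w|}$, and it is integrable for small $\eta$. Hence $\Psi$ is real analytic on $O$.

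For good $z$, we have $\Psi(z)=\Lambda(z)\int\psi$. If $\int\psi=0$, then $\Psi$ vanishes on a set of positive measure, and so on all of $O$. For each $z\in O$, the measure $e^v\nu(V_z\in dv)$ is tempered by (S.16), and it annihilates all such $\psi$. These functions are dense among the Schwartz functions of integral zero, so the measure is a multiple of Lebesgue measure. Thus

$$\Lambda(f_tz)=\Lambda(z)/t\quad\text{for all }z\in O,\ t>0 .$$

Taking $\int\psi=1$ shows that $\Lambda$ is analytic on $O$.

The image of $\nu$ under $(x,s)\mapsto(x,ts)$ gives $E_z$ the mass $\Lambda(f_tz)=\Lambda(z)/t$. By Lemma 6, this image is $\nu/t$. Hence $\nu=\rho(dx)\,ds$, where $\rho$ is the $x$-marginal of $\nu$ on $E_0=\{s<1\}$. In particular, $\Lambda=\Lambda_{\xi,c,\rho}$ on $O$, and $O\subset D$.

*Step 6: conclusion.* As in the first part of the proof, $Q_n\xrightarrow{d}Q=Q_{\xi,c,\rho}$ locally uniformly on $O$ along the subsequence. Pass to a joint limit with $\hat Z_n$. By (S.9) and $Z\in O$, the vector $Z$ is the unique minimizer of $Q$ on $O$. By convexity, it is the unique minimizer on $\mathbb R^d$.

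Uniqueness implies $\mu'u>0$ for every $u\ne0$ with $x'u\ge0$ $\rho$-almost everywhere. So Lemma 1 applies to every law equivalent to $\rho$, with the same $\delta$.

Let $z\in D$, and let $\epsilon$ be small. With positive probability, no point lies above $z$, and the points between $z-\epsilon e_1$ and $z$ are anchoring. Then (S.4) gives $|Z-z+\epsilon e_1|\le k\epsilon/\delta$. Thus $D\subset S$, and so $D=O$.

Finally, let $\tilde\Lambda\in\mathcal L$. By (S.13) and analyticity, $\tilde\Lambda=\Lambda\circ\varphi$ on $O$. By Lemma 6, the Poisson criterion for $\tilde\Lambda$ has a minimizer distributed as $\varphi^{-1}Z$. That minimizer is also distributed as $Z$, so $\varphi$ is the identity. Hence $\nu_n\to\nu$ along the whole sequence. This gives (3.2), and also the weak convergence of the $x$-marginals on $E_0$. ∎
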